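# Posted Prices Match Bidding up to an Additive Constant in Symmetric Procurement Markets

Claude

*Autonomous unpublished manuscript*

We consider a buyer with a hard budget and a symmetric submodular utility function who makes one take-it-or-leave-it offer to each of $n$ arriving agents. Badanidiyuru, Kleinberg and Singer showed that a constant fraction of the optimum is attainable when costs are drawn independently from an unknown distribution. We determine the best possible guarantee up to an additive constant.

Our main result is a posted price mechanism that hires at least $(1-1/e)\,\mathrm{OPT}-O(1)$ agents in expectation, for every distribution, budget and $n$. The corresponding ratio holds for all symmetric submodular utilities. In the worst case no truthful mechanism hires more than $(1-1/e)\,\mathrm{OPT}+O(1)$ agents, even if it is offline, collects bids and knows the distribution. Under random ordering, our mechanism is $(3+\delta)$-competitive on every instance, for any prescribed $\delta>0$, and its ratio tends to $e/(e-1)$ as the optimal solution grows.

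## 1. INTRODUCTION

A buyer who posts prices learns one bit from each agent, and pays for that bit whenever the answer is yes. If she does not know how costs are distributed, she must find suitable prices using the same budget and the same agents from which she hopes to obtain value. A buyer who collects all bids in advance has neither difficulty.

Singer [2010] introduced *budget feasible* mechanisms, and Badanidiyuru, Kleinberg and Singer [2012] asked how much is lost when such mechanisms must post prices online. Their main theorem gives a constant-competitive mechanism for symmetric submodular utilities and i.i.d. costs from an unknown distribution. The constant in their analysis exceeds $10^8$. Charalampopoulos et al. [2025] obtained a constant ratio for all nondecreasing submodular utilities in the secretary model, and Charalampopoulos, Fotakis and Tolias [2026] reduced it to $1046$.

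Much sharper results are known when the buyer has more information. Anari, Goel and Nikzad [2014] proved that offline bidding mechanisms can secure a $1-1/e$ fraction of the optimum in large additive markets, and no more. Rubinstein and Zhao [2023] refined this instance by instance. When the distribution is known, Balkanski and Hartline [2016] approximate the optimal Bayesian mechanism by posted prices, with relative loss of order $1/\sqrt{k}$ in a market of size $k$. For unknown distributions, bandit methods give regret bounds [Singla and Krause 2013; Badanidiyuru et al. 2013]. These depend on a price grid or a known cost range, and can exceed the optimum itself.

This leaves a quantitative form of the original question:

*How many agents does the buyer give up, in the worst case, by learning from posted prices instead of collecting bids?*

### 1.1. The Optimal Guarantee for Posted Prices

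The answer is a constant number. Let $K$ be the largest number of agents whose costs fit in the budget.

**THEOREM. [INFORMAL:]** *For i.i.d. costs from an unknown distribution, a posted price mechanism obtains a $1-1/e-O(1/\mathbb E K)$ fraction of the optimum for every symmetric submodular utility. In particular it hires $(1-1/e)\,\mathbb EK-O(1)$ agents in expectation. No truthful mechanism can guarantee more than $(1-1/e)\,\mathbb EK+O(1)$.*

We make no assumption on the distribution or its support, and the budget is respected with certainty.

Our starting point is the allocation rule $\ln(e-x)$ of Anari et al., which can be viewed as a lottery over prices with one scale parameter. They compute the scale from the bids. Estimating it from a sample would waste the sample, and even with the right scale the total payment can fluctuate by the price of about $\sqrt K$ agents.

The new idea is to leave the scale undecided until the last agent. At each step the mechanism chooses between a high offer and a low offer. For *every* sequence of choices, the price distributions used over the whole run average out to exactly one of the lotteries of Anari et al. The choices are therefore free to control spending. For every cost distribution, expected spending as a function of time $t$ grows at least like $t^{e-1}$ under high offers and at most like $t^{e/(e-1)}$ under low offers. Since
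$$\frac{e}{e-1}<\frac53<e-1,$$
the mechanism can follow the curve $t^{5/3}$ and finish within $O(1)$ payments of the budget.

The same mechanism also handles small markets and random arrival order.

**THEOREM. [INFORMAL:]** *For symmetric submodular utilities in the secretary model, the mechanism is $(3+\delta)$-competitive on every instance, and $(e/(e-1)+o(1))$-competitive as $K\to\infty$.*

### 1.2. Organization of the Paper

Section 2 sets up the model. Section 3 gives the mechanism and proves the main result, and Section 4 treats the secretary model. Section 5 proves the matching bound for bidding mechanisms. Section 6 lists what remains open.

## 2. DEFINITIONS

### 2.1. Model

There are $n$ agents with private costs in $\mathbb R_+$, and the buyer knows $n$. Except in Section 5, we scale money so that the budget is $1$. The utility is $f(S)=g(|S|)$, where $g$ is nondecreasing and concave with $g(0)=0$. We interpolate $g$ linearly between integers.

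In the **i.i.d. model**, costs are independent with an unknown distribution function $G$. In the **secretary model**, costs are fixed, the arrival order is uniformly random, and $G$ denotes their empirical distribution function. Every i.i.d. instance is a mixture of secretary instances. The benchmark is $\mathrm{OPT}=\mathbb E\,g(K)$. Throughout,
$$\beta=1-1/e,\qquad N(p)=nG(p).$$

### 2.2. Mechanisms

A posted price mechanism offers each arriving agent a price that depends on earlier responses and on its own randomness. The agent accepts, and is paid that price, exactly when the price is at least her cost. Such a mechanism is universally truthful and individually rational. It is budget feasible if no offer exceeds the remaining budget. We write $X$ for the number of agents hired, so $X\le K$.

### 2.3. The Size of a Market

In both models, define the *size* of the market by
$$k=\inf_{p>0}\frac1p\Big(1+\int_0^pN(u)\,du\Big).$$

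**LEMMA 2.1.** *The following hold for all $p>0$.*

1. *$\mathbb EK\le k\le n$. In the secretary model, also $k\le K+1$.*
2. *$pN(p)\ge\int_0^pN\ge kp-1$.*
3. *$N(p)\le k\max\{1,pN(p)\}$. In particular, $N(p)\le k$ if $p<1/k$.*

**PROOF.** Summing $p\le c_i+(p-c_i)^+$ over an optimal set gives $pK\le1+\sum_i(p-c_i)^+$. The last sum has expectation $\int_0^pN$, so $\mathbb EK\le k$. Letting $p\to\infty$ gives $k\le n$. In a secretary instance with $K<n$, sort the costs and take $p=c_{(K+1)}$. This gives $k\le K+(1-\sum_{i\le K}c_{(i)})/p<K+1$.

Part 2 follows from the definition of $k$ and the monotonicity of $N$. For part 3, every $q>0$ satisfies
$$\frac{1+\int_0^qN}{q}\ge\frac{1+(q-p)^+N(p)}{q}\ge\min\{1/p,\,N(p)\}.\qquad\square$$

## 3. AN OPTIMAL POSTED PRICE MECHANISM FOR UNKNOWN DISTRIBUTIONS

We first count hired agents, and pass to general $g$ in Subsection 3.2. We have not tried to make the additive constant small.

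### 3.1. The Case $f(S)=|S|$

The mechanism has a parameter $\varepsilon\in(0,1/2)$. Any fixed value works in this section.

> **The Posted Price Mechanism $\mathcal M_\varepsilon$**
>
> Toss a coin that shows heads with probability $1/3$.
>
> 1. *(Savings rule.)* Until step 2 or 3 applies, offer the $i$-th agent $i/n$ minus the total paid so far.
> 2. If the twentieth purchase occurs at a position $\tau\le\varepsilon n$, run PACE$(n/\tau)$ on the remaining agents, taking the remaining budget $1-\tau/n$ as the unit of money.
> 3. If the first $\lfloor\varepsilon n\rfloor$ agents all decline and the coin shows heads, offer the whole budget to each remaining agent until one accepts, and then stop.

The savings rule never spends faster than time passes, and it resets its price after a purchase. It shares both features with the Repeated Descent routine of Charalampopoulos et al. [2026]. Here it supplies a crude estimate of $k$. Step 3 matters only in small markets.

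The main subroutine is stated for a market with $n$ agents and budget $1$. Put $t_i=i/n$ and $z(t)=1-e^{-t}$.

> **PACE$(\kappa)$**
>
> Let $b_i=\max\{\kappa^{-3/4},\,t_i^{5/3}\}$. Set $m_0=\sqrt\kappa$, $P_0=0$, $S_0=0$ and $\varphi_0=0$. For $i=1,\dots,n$:
>
> 1. If $S_{i-1}<b_{i-1}$, take a *high step*: $m_i=m_{i-1}$ and $P_i=z(t_i)/m_i$.
>    Otherwise take a *low step*: $P_i=P_{i-1}$ and $m_i=z(t_i)/P_i$.
> 2. Let $\varphi_i(p)=m_i/(1-m_ip)$ on $[0,P_i]$, and $\varphi_i(p)=0$ elsewhere. Draw $p_i$ from the density $n(\varphi_i-\varphi_{i-1})$.
> 3. If $S_{i-1}+p_i>1$, halt. Otherwise offer $p_i$, and let $S_i$ be the total paid so far.

In words, $P_i$ is a ceiling on prices. When spending is behind the target, PACE raises the ceiling and offers a price just below it. Otherwise it keeps the ceiling and draws a price from the whole range beneath it.

The first step is high. Both $m_i$ and $P_i$ are nondecreasing, and $m_iP_i=z(t_i)$. Hence
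$$\varphi_i\ge\varphi_{i-1},\qquad\int\varphi_i=-\ln(1-m_iP_i)=t_i,$$
so step 2 does define a probability density. At the end, $\int_c^\infty\varphi_n=\ln(e-em_nc)$ for $c\le P_n$. This is the allocation rule of Anari et al.

We analyze the *free run* of PACE, in which the instruction to halt is ignored, and account for halting afterwards. Until Lemma 3.7, the symbols $n,N,k$ refer to the market given to PACE. Define
$$F_i=\int pN(p)\varphi_i(p)\,dp,\qquad A_i=\int N(p)\varphi_i(p)\,dp,$$
and write $\Delta F_i=F_i-F_{i-1}$, and similarly for other sequences. In the i.i.d. model, $\Delta F_i$ is the expected payment at step $i$ given the past, and $\Delta A_i$ is the probability of a purchase. Lemma 2.1(3) gives
$$\Delta A_i\le k\,(1/n+\Delta F_i).\tag{1}$$

Lemmas 3.1–3.4 hold in both models. The first inequality below is a form of the analysis of Anari et al.

**LEMMA 3.1.** *For all $i\ge1$ we have $A_i\ge z(t_i)k+m_i(F_i-1)$. Moreover, there is a number $m^*\in(0,k]$, depending only on the market, such that whenever $F_n>0$,*
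$$A_n\ge\beta k+m^*(1-1/F_n).$$

**PROOF.** By Lemma 2.1(2), $A_i-m_iF_i=m_i\int_0^{P_i}N\ge m_i(kP_i-1)$. This is the first claim.

Substituting $u=m_np$ shows that $m_nF_n=Q(m_n)$, where
$$Q(m)=\int_0^\beta\frac{u\,N(u/m)}{1-u}\,du.$$
The function $Q$ is continuous, nonincreasing, and positive for small $m$. It therefore has a fixed point $m^*>0$. For $m>k$, Lemma 2.1(3) gives $Q(m)\le k/e$, so $m^*\le k$. Finally,
$$m_n(F_n-1)-m^*\Big(1-\frac1{F_n}\Big)=\frac{(Q(m_n)-m_n)(Q(m_n)-m^*)}{m_nF_n}\ge0.$$
Indeed, both factors in the numerator are nonnegative if $m_n\le m^*$, and nonpositive otherwise. $\square$

It thus suffices to steer $F_n$ to $1$. The next lemma shows that the two kinds of step make this possible in every market.

**LEMMA 3.2.** *Let $i\ge2$. If step $i$ is high, then $F_i\ge(t_i/t_{i-1})^{e-1}F_{i-1}$. If it is low, then*
$$F_i\le\frac{e^{t_i}-1}{e^{t_{i-1}}-1}\,F_{i-1}\le(t_i/t_{i-1})^{e/(e-1)}F_{i-1}.$$

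**PROOF.** The derivative of $1/z(t)-1/t$ is $t^{-2}-(2\sinh(t/2))^{-2}>0$. Therefore
$$\frac1{z(t)}-\frac1t\le\frac1{e-1}\qquad(0<t\le1).\tag{2}$$

For a high step, put $P(t)=z(t)/m_i$ and $F(t)=\int_0^tP(u)N(P(u))\,du$. The substitution $p=P(u)$ gives $F(t_{i-1})=F_{i-1}$ and $F(t_i)=F_i$. Since $N$ is nondecreasing, $F(t)\le N(P(t))(t-z(t))/m_i$. By (2), almost everywhere,
$$F'(t)\ge\frac{z(t)}{t-z(t)}F(t)\ge\frac{e-1}{t}F(t).$$
So $F(t)/t^{e-1}$ is nondecreasing.

For a low step, $\varphi_i$ and $\varphi_{i-1}$ have the same support. Their ratio is largest at $p=P_i$, where it equals $(e^{t_i}-1)/(e^{t_{i-1}}-1)$. The derivative of $\ln(e^t-1)$ with respect to $\ln t$ is $t/z(t)$, which is at most $e/(e-1)$ by (2). $\square$

For the rest of the analysis of PACE, fix $\eta\in(0,10^{-4}]$. Assume that $k$ exceeds a sufficiently large constant depending only on $\eta$, and that
$$k^{0.9}\le\kappa\le k^{1.1}.\tag{3}$$
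Put $a=12/k$. Then
$$k^{-0.825}\le b_0=o(1),\qquad a=o(b_0),\qquad b_0/m_0\le k^{-1.125},\qquad1\le m_0\le k^{0.55},$$
where $o(\cdot)$ refers to $k\to\infty$, uniformly over markets. Let $\sigma$ be the first index $j$ with
$$|S_j-F_j|>\eta\max\{F_j,b_j\},$$
and let $\sigma=\infty$ if there is none.

**LEMMA 3.3.** *For every $1\le j\le\min\{\sigma,n\}$:*

1. *$P_j\le a$;*
2. *$F_j\le(1+2\eta)\max\{t_j,1/2\}^{5/3}$;*
3. *if $t_j\ge1/2$, then $F_j\ge(1-2\eta)t_j^{5/3}$.*

**PROOF.** By the definition of $\sigma$, a step $i\le\sigma$ satisfies
$$F_{i-1}\le\frac{b_{i-1}}{1-\eta}\ \text{ if it is high},\qquad F_{i-1}\ge(1-\eta)b_{i-1}\ \text{ if it is low}.\tag{4}$$
We also use $P_i\le t_i/m_0$, which always holds.

*Part 1.* We have $P_1\le1/n\le1/k$. The ceiling changes only at high steps, and $P_i\le2P_{i-1}$ for $i\ge2$ because $z$ is concave. So it suffices to show $P_{i-1}\le6/k$ at a high step $2\le i\le\sigma$.

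If $t_{i-1}<b_0$, then $P_{i-1}\le b_0/m_0\le1/k$. Otherwise $b_{i-1}\le t_{i-1}\le z(t_{i-1})/\beta$, and (4) gives $F_{i-1}\le2z(t_{i-1})$. On the other hand, Lemma 2.1(2) gives
$$F_{i-1}\ge m_{i-1}\int_0^{P_{i-1}}(kp-1)\,dp=z(t_{i-1})\,(kP_{i-1}/2-1).$$
Hence $P_{i-1}\le6/k$.

*Part 2.* Let $i\le j$ be the last high step. By (4) and part 1, $F_i\le F_{i-1}+a\le(1+2\eta)b_i$. If $b_i=t_i^{5/3}$, the claim follows from Lemma 3.2 because $e/(e-1)<5/3$.

Otherwise $b_i=b_0$. Lemma 3.2 gives $F_j\le(e-1)F_i/t_i$, and we show that this is $o(1)$. If $t_i\ge m_0k^{-1.1}$, then $F_i/t_i\le2k^{1.1}b_0/m_0\le2k^{-0.025}$. If not, then $P_i<k^{-1.1}$, and Lemma 2.1(3) gives $F_i/t_i\le kP_i<k^{-0.1}$.

*Part 3.* Some step up to $j$ is low, since otherwise $P_j\ge z(1/2)/m_0>a$. Let $i$ be the last such step. Then $b_0\le S_{i-1}\le(i-1)a$, so $t_{i-1}/t_i=1-o(1)$. By (4), $F_i\ge F_{i-1}\ge(1-2\eta)t_i^{5/3}$. Steps $i+1,\dots,j$ are high, and Lemma 3.2 finishes the proof because $e-1>5/3$. $\square$

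In particular,
$$S_j\le(1+4\eta)\max\{t_j,1/2\}^{5/3}\qquad\text{for }j<\sigma,\tag{5}$$
and $S_j,F_j\le2$ for $j\le\min\{\sigma,n\}$.

**LEMMA 3.4.** *Let $\tilde F_j=\sum_{i\le j}\mathbb E[\Delta S_i\mid\text{the first }i-1\text{ steps}]$. With probability at least $1-2\exp(-k^{0.1})$,*
$$|S_j-\tilde F_j|\le\tfrac\eta4(\tilde F_j+b_0)\qquad\text{for all }j\le\min\{\sigma,n\}.$$

**PROOF.** Let $y=\pm\eta/4$. A random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{y\xi}\le\exp((y+y^2)\mathbb E\xi)$. Applying this to $\Delta S_i/a$ shows that
$$\exp\big((y(S_j-\tilde F_j)-y^2\tilde F_j)/a\big),$$
stopped at $\sigma$, is a nonnegative supermartingale starting at $1$. It ever exceeds $\exp(y^2b_0/a)$ with probability at most $\exp(-y^2b_0/a)\le\exp(-k^{0.1})$. Take a union bound over the two signs. $\square$

In the i.i.d. model $\tilde F=F$. The event $\mathcal E=\{\sigma=\infty\}$ then has probability at least $1-2\exp(-k^{0.1})$.

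We now set $\eta=10^{-4}$ and show that spending follows its target to within $O(1)$ payments. The proof is an exponential drift argument in the style of Hajek [1982]. Let $Y_i=S_i-t_i^{5/3}$ and $\lambda=10^{-4}k$. We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$.

**LEMMA 3.5.** *In the i.i.d. model, $\mathbb E[e^{\lambda|Y_i|};\,\sigma>i]=O(1)$ whenever $t_i\ge3/4$.*

**PROOF.** Condition on the first $i$ steps, where $1/2\le t_i<1$ and $\sigma>i$. The next step is high exactly when $Y_i<0$. The target increases by $d=t_{i+1}^{5/3}-t_i^{5/3}\in[1/n,2/n]$.

For $x>1$, the quantity $(x^\alpha-1)/\alpha$ increases with $\alpha$. So Lemmas 3.2 and 3.3 give
$$\Delta F_{i+1}\ge(1-2\eta)\tfrac35(e-1)\,d\ge1.03\,d\quad\text{at a high step},$$
$$\Delta F_{i+1}\le(1+2\eta)\tfrac35\tfrac e{e-1}\,d\le0.95\,d\quad\text{at a low step}.$$
We have $0\le\lambda\Delta S_{i+1}\le0.0012$. On this range $e^{-x}\le1-0.99x$ and $e^x\le1+1.01x$. With $\rho=e^{-0.01\lambda/n}$, it follows that
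$$\mathbb Ee^{-\lambda\Delta Y_{i+1}}\le\rho\ \text{ at a high step},\qquad\mathbb Ee^{\lambda\Delta Y_{i+1}}\le\rho\ \text{ at a low step}.\tag{6}$$

Let $V_i=\exp(\lambda\operatorname{dist}(Y_i,[0,a]))$, and note that $-d\le\Delta Y_{i+1}\le a$. There are three cases.

- If $Y_i\le-a$ or $Y_i\ge a+d$, then $Y_{i+1}$ stays on the same side of $(0,a)$. By (6), $\mathbb EV_{i+1}\le\rho V_i$.
- If $-a<Y_i<0$, then $Y_i-d\le Y_{i+1}\le a$, so $V_{i+1}\le e^{\lambda d}V_i$.
- If $0\le Y_i<a+d$, the step is low, so $\mathbb EV_{i+1}\le V_i\,\mathbb Ee^{\lambda(\Delta S_{i+1}+d)}\le e^{2\lambda d}V_i$.

In the last two cases $V_i=O(1)$. Since $k\le n$, both $e^{2\lambda d}-1$ and $1-\rho$ are $\Theta(\lambda/n)$. Hence $u_i=\mathbb E[V_i;\sigma>i]$ satisfies
$$u_{i+1}\le\rho u_i+O(1-\rho).$$

At $i_0=\lceil n/2\rceil$, Lemma 3.3 gives $|Y_{i_0}|\le4\eta$ when $\sigma>i_0$. For $t_i\ge3/4$ we have $i-i_0\ge n/5$, and so
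$$u_i\le e^{-0.002\lambda}e^{4\eta\lambda}+O(1)=O(1).$$
Finally, $e^{\lambda|Y_i|}\le e^{\lambda a}V_i$. $\square$

**LEMMA 3.6.** *In the i.i.d. model, under (3), the number $X$ of agents hired by PACE satisfies $\mathbb E\min\{X,k\}\ge\beta k-O(1)$.*

**PROOF.** *The free run.* Let $X'_j$ count its purchases in the first $j$ steps. Stop the martingales $S_j-F_j$ and $X'_j-A_j$ at $\min\{\sigma,n\}$. Their conditional variances at step $i$ are at most $a\Delta F_i$ and $\Delta A_i$. By (1) and Lemma 3.3, their second moments are therefore at most $2a$ and $3k$. Both have mean zero. By Cauchy–Schwarz on the complement of $\mathcal E$, their expectations on $\mathcal E$ are $O(1/k)$ in absolute value.

Since $F_n-1=Y_n-(S_n-F_n)$, Lemma 3.5 gives
$$\mathbb E[F_n-1;\mathcal E]\ge-O(1/k),\qquad\mathbb E[(F_n-1)^2;\mathcal E]=O(1/k).$$
On $\mathcal E$ we have $|F_n-1|\le2\eta$. Put $L=\beta k+m^*(1-1/F_n)$. The identity $1-1/F=(F-1)-(F-1)^2/F$ shows that $\mathbb E[L;\mathcal E]\ge\beta k-O(1)$.

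On $\mathcal E$ we also have $L\le0.9k$, and $L\le A_n$ by Lemma 3.1. With $Z=X'_n-A_n$, this gives
$$\min\{X'_n,k\}\ge L+\min\{Z,0.1k\}\ge L+Z-3Z^2/k.$$
Thus $\mathbb E[\min\{X'_n,k\};\mathcal E]\ge\beta k-O(1)$.

*Halting.* Let $I_i$ indicate that $\sigma\ge i$ and $S_{i-1}>1-a$. It is determined before step $i$. On $\mathcal E$, every purchase lost by halting occurs at a step with $I_i=1$. By (1),
$$\mathbb E[X'_n-X;\mathcal E]\le\mathbb E\sum_iI_i\Delta A_i\le\frac kn\sum_i\mathbb EI_i+k\,\mathbb E\sum_iI_i\Delta S_i.$$

By (5), $I_i=0$ if $t_{i-1}<3/4$. Otherwise $I_i=1$ implies $Y_{i-1}>1-t_{i-1}-a$, so Lemma 3.5 gives $\mathbb EI_i=O(e^{-\lambda(1-t_{i-1})})$. The first term is therefore $O(k/\lambda)=O(1)$.

The sum $\sum_iI_i\Delta S_i$ is at most $|Y_n|+a$ on $\mathcal E$, and at most $2$ always. So the second term is also $O(1)$. $\square$

It remains to check that the savings rule delivers (3) cheaply. We return to the original market. Let $\tau$ be the position of the twentieth purchase when the savings rule runs without interruption, with $\tau=\infty$ if there is none.

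**LEMMA 3.7.** *In both models, if $k>1$ and $0\le y\le n$, then*
$$\Pr[\tau>y]\le20e^{-ky/(160n)},\qquad\Pr[\tau\le nk^{-1.05}]\le1/k.$$

**PROOF.** The savings rule offers $1/n$ times the number of positions since its last purchase, or since the start.

The first bound is trivial unless $y\ge160n/k$. In that case $\ell=\lfloor y/40\rfloor\ge y/80\ge2n/k$. Split the first $40\ell$ positions into twenty pairs of consecutive blocks of length $\ell$. If the second block of a pair contains a cost at most $2/k$, a purchase occurs within that pair. Lemma 2.1(2) gives $N(2/k)\ge k/2$, so a block contains no such cost with probability at most $(1-k/(2n))^\ell$. A union bound proves the claim.

For the second bound, put $w=k^{-1.05}$. The first $\lfloor wn\rfloor$ offers are at most $w$, and $N(w)\le k$. Twenty of these agents have cost at most $w$ with probability at most $(wn)^{20}(k/n)^{20}=1/k$. $\square$

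**THEOREM 3.8.** *There is a constant $C$, depending only on $\varepsilon$, such that in every i.i.d. market the mechanism $\mathcal M_\varepsilon$ is budget feasible and*
$$\mathbb EX\ge\mathbb E\min\{X,k\}\ge(1-1/e)\,k-C\ge(1-1/e)\,\mathbb EK-C.$$

**PROOF.** No offer exceeds the remaining budget. By enlarging $C$, we may assume that $k$ is large and $k^{-0.95}\le\varepsilon$. Let
$$\mathcal G=\{nk^{-1.05}<\tau\le nk^{-0.95}\}.$$
Lemma 3.7 gives $\Pr[\mathcal G]=1-O(1/k)$ and $\mathbb E[\tau;\mathcal G]=O(n/k)$.

On $\mathcal G$ the mechanism calls PACE, and the remaining costs are still i.i.d. The number of agents and the budget have both been multiplied by $1-\tau/n$. The remaining market therefore has size $k'=(1-\tau/n)k$, and $\kappa=n/\tau$ satisfies (3) for $k'$. By Lemma 3.6,
$$\mathbb E\min\{X,k\}\ge\mathbb E[\beta(1-\tau/n)k-O(1);\mathcal G]\ge\beta k-O(1).\qquad\square$$

### 3.2. General Symmetric Submodular Utilities

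The mechanism never consults $g$, so one run serves all utilities at once.

**THEOREM 3.9.** *In every i.i.d. market with $\mathbb EK>0$, and for every symmetric submodular utility, $\mathcal M_\varepsilon$ satisfies*
$$\mathbb E\,g(X)\ge\Big(1-\frac1e-\frac C{\mathbb EK}\Big)\mathrm{OPT}.$$

**PROOF.** Concavity and monotonicity give $g(X)\ge g(k)\min\{X,k\}/k$. By Theorem 3.8, $\mathbb Eg(X)\ge(\beta-C/k)g(k)$. Jensen's inequality and Lemma 2.1 give $\mathrm{OPT}\le g(\mathbb EK)\le g(k)$. This proves the claim when $\beta\ge C/\mathbb EK$, and otherwise it is trivial. $\square$

## 4. THE SAME MECHANISM IN THE SECRETARY MODEL

**THEOREM 4.1.** *For every $\delta\in(0,1/3)$ there is an $\varepsilon$ such that, on every secretary instance with a symmetric submodular utility, $\mathcal M_\varepsilon$ satisfies*
$$\mathbb E\,g(X)\ge\max\{1/3-\delta,\ 1-1/e-o(1)\}\cdot\mathrm{OPT}.$$
*Here $o(1)\to0$ as $K\to\infty$, uniformly in $n$ and the costs.*

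The bound $1/3-\delta$ carries over to the i.i.d. model by averaging. We analyze PACE and the savings rule separately, and then combine them.

**LEMMA 4.2.** *In the secretary model, under (3), PACE hires at least $(\beta-o(1))k$ agents in expectation.*

**PROOF.** Fix $\eta\in(0,10^{-4}]$, and put $h=\lfloor(1-5\eta)n\rfloor$ and $\gamma=k^{-0.4}$. Conditioning on past steps includes the identities of the agents seen. Let $N_i(p)$ be $n$ times the fraction of agents with cost at most $p$ among those remaining after $i$ arrivals. We claim that with probability $1-o(1)$,
$$|N_i(p)-N(p)|\le\gamma(N(p)+k)\qquad\text{for all }p\text{ and all }i\le h.\tag{7}$$

Fix $p$, and write $j=N(p)$ and $T=1-h/n\ge\eta$. The sequence $N_i(p)$ is a martingale, and $TN_h(p)$ is hypergeometric with mean $Tj$. Its moment generating function is at most that of the corresponding binomial variable [Hoeffding 1963]. Doob's maximal inequality for $e^{\pm yN_i(p)}$ therefore gives the Chernoff bound
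$$\Pr\big[\max_{i\le h}T|N_i(p)-j|\ge x\big]\le2e^{-x^2/(2Tj+x)}.$$
For $x=T\gamma(j+k)$ this is at most $2e^{-\eta\gamma^2(j+k)/3}$. The event depends on $p$ only through $j$, and summing over integers $j\ge0$ proves (7).

Under (7), Lemma 3.3(1) gives $|\tilde F_j-F_j|\le\gamma(F_j+12t_j)$ for $j\le\min\{\sigma,h\}$. Since $b_j\ge b_0^{2/5}t_j\ge k^{-0.33}t_j$, this is $o(1)\max\{F_j,b_j\}$. Together with Lemma 3.4, this shows that with probability $1-o(1)$ both (7) and $\sigma>h$ hold.

On that event, $F_h\ge1-O(\eta)$ and $F_h\ge1/2$. Either $P_h\ge1/k$, or Lemma 2.1(3) gives $F_h\le kP_h$. In both cases $m_h\le1/P_h\le2k$. Lemma 3.1 now yields $A_h\ge(\beta-O(\eta))k$. By (7), the conditional purchase probabilities in the first $h$ steps sum to at least $(1-\gamma)A_h-\gamma k$.

By (5), PACE never halts at a step $i\le\min\{\sigma,h\}$. So $\mathbb EX$ is at least the expected sum of the conditional purchase probabilities over those steps. This is at least $(\beta-O(\eta)-o(1))k$, and $\eta$ is arbitrary. $\square$

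**LEMMA 4.3.** *In the secretary model, the uninterrupted savings rule hires at least $(K-1)/2$ agents in expectation.*

**PROOF.** Call positions $i_1<\dots<i_r$ a *chain* if the agent at $i_l$ has cost at most $(i_l-i_{l-1})/n$ for every $l$, where $i_0=0$. The purchases of the rule form a chain. By induction, its $l$-th purchase occurs no later than the $l$-th position of any chain. So $X$ is the length of a longest chain.

Delete an agent $o$ from the sequence and run the rule on the other agents, still with increments $1/n$. Let $X_{-o}$ be the number of purchases. Reinserting $o$ only widens gaps, so $X_{-o}\le X$.

Fix the order of the other agents. Their purchases divide the $n$ possible positions of $o$ into $X_{-o}+1$ intervals. In each interval the offers to $o$ would be $1/n,2/n,\dots$, and at most $nc_o$ of them are below $c_o$. Hence $\Pr[o\text{ declines}]\le c_o(\mathbb EX+1)$. Summing over an optimal set gives $K-\mathbb EX\le\mathbb EX+1$. $\square$

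**PROOF OF THEOREM 4.1.** Assume $K\ge1$. Since $X\le K$, we have $g(X)\ge(X/K)g(K)$, so it suffices to bound $\mathbb EX$.

*Large $K$.* Fix an optimal set. By Lemma 3.7 and Markov's inequality, with probability $1-o(1)$ the event $\mathcal G$ holds and at most $\sqrt K$ optimal agents arrive by position $\tau$. Condition on such a prefix. The remaining agents are in uniformly random order.

Let $K'\le K$ be their optimum with budget $1-\tau/n$. Taking the cheapest of the remaining optimal agents shows that
$$K'\ge(1-\tau/n)(K-\sqrt K)-1=(1-o(1))K.$$
By Lemma 2.1(1), condition (3) holds for the remaining market.

If $\tau\le\varepsilon n$, Lemma 4.2 gives $(\beta-o(1))K$ purchases in expectation. For fixed $\varepsilon$ and large $K$ this is always the case on $\mathcal G$, which proves the second bound.

If $\tau>\varepsilon n$ and the coin shows tails, the mechanism continues with the savings rule of the remaining market. By Lemma 4.3 it makes at least $(K'-1)/2$ further purchases in expectation. So in either case $\mathbb EX\ge(1/3-o(1))K$, *uniformly in $\varepsilon$*. Choose $K_0$, depending only on $\delta$, so that this is at least $(1/3-\delta)K$ for $K>K_0$.

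*Small $K$.* Let $K\le K_0$, and set $\varepsilon=\delta/(K_0+1)<1/k$. Then $N(\varepsilon)\le k$, so one of the first $\lfloor\varepsilon n\rfloor$ agents accepts with probability at most $\varepsilon k\le\delta$.

On tails, the savings rule is interrupted only in that event, so $\mathbb EX\ge(K-1)/2-\delta K$. On heads, somebody is hired whenever the cheapest agent arrives after position $\lfloor\varepsilon n\rfloor$, so $\mathbb EX\ge1-\delta$. Altogether,
$$\mathbb EX\ge\tfrac23\big((K-1)/2-\delta K\big)+\tfrac13(1-\delta)\ge(1/3-\delta)K.\qquad\square$$

## 5. A MATCHING BOUND IN THE BIDDING MODEL

The barrier $1-1/e$ is due to Anari et al. [2014], and we use a distribution of the same form as theirs. To match Theorem 3.8 we also need to estimate the optimum to within an additive constant.

**THEOREM 5.1.** *For every $n$ there is an i.i.d. market with $\mathbb EK=en/4-O(1)$ in which every truthful, individually rational, budget feasible mechanism satisfies*
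$$\mathbb EX\le(1-1/e)\,\mathbb EK+O(1).$$
*This holds even if the mechanism is offline and knows the distribution, and even if it is only Bayesian incentive compatible, interim individually rational, and budget feasible in expectation.*

Let $G(c)=1/(4(1-c))$ on $[0,3/4]$, which includes an atom of mass $1/4$ at zero. Let the budget be $B=(e-2)n/4$, and put $\nu=en/4$. The theorem follows from the next two lemmas.

**LEMMA 5.2.** *Every such mechanism has $\mathbb EX\le\beta\nu$.*

**PROOF.** Let $y(c)$ be the probability that a given agent is hired when her cost is $c$. By the payment identity [Myerson 1981] and individual rationality, her expected payment at cost $c$ is at least $cy(c)+\int_c^{3/4}y$. Her hiring probability minus her expected payment is therefore at most
$$\mathbb E[(1-c)y(c)]-\int_0^{3/4}y(u)G(u)\,du=\frac{y(0)}4\le\frac14,$$
where we used $(1-u)G'(u)=G(u)$. Summing over agents gives $\mathbb EX\le n/4+B=\beta\nu$. $\square$

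**LEMMA 5.3.** *$\nu-O(1)\le\mathbb EK\le\nu$.*

**PROOF.** Write $c_i=q(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$, and $q(u)=(1-1/(4u))^+$. The function $q$ is $4$-Lipschitz, and $q(\nu/n)=\beta$.

Let $D=\sup_u|\#\{i:U_i\le u\}-nu|$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr[D>x]\le2e^{-2x^2/n}$ [Massart 1990]. It gives $\mathbb ED^2\le n$.

The variable $W=\sum_i(\beta-c_i)^+=\int_0^\beta\#\{i:c_i\le c\}\,dc$ has mean $n/4$ and lies within $\beta D$ of it. Thus $R=(B+W)/\beta$ has mean $\nu$ and satisfies $|R-\nu|\le D$. As in Lemma 2.1, $K\le R$, which proves the upper bound.

Let $J=\min\{n,\lfloor R\rfloor\}$ and $M=\#\{i:c_i\le\beta\}$. Then $|J-\nu|\le D+1$ and $|M-\nu|\le D$. Since $\nu\le0.7n$,
$$\mathbb EJ\ge\nu-1-\mathbb E(D-0.3n)^+\ge\nu-2.$$

The $J$ cheapest agents have total cost $\beta J-W+H\le B+H$, where $H$ is the sum of $|c_{(i)}-\beta|$ over $\min\{J,M\}<i\le\max\{J,M\}$. There are at most $2D+1$ such indices. Each satisfies $|i-\nu|\le D+1$ and $|U_{(i)}-i/n|\le D/n$. So $H\le4(2D+1)^2/n$, and $\mathbb EH=O(1)$.

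The cheapest $\lfloor JB/(B+H)\rfloor$ agents fit in the budget. Hence $K\ge J-nH/B-1$, and taking expectations completes the proof. $\square$

## 6. DISCUSSION AND OPEN QUESTIONS

For i.i.d. costs, the best worst-case guarantee on the number of agents hired is $(1-1/e)\,\mathrm{OPT}\pm O(1)$. This is so whether the buyer posts prices online to an unknown population or collects bids offline from a known one. The comparison is between worst-case guarantees. On a particular distribution, a mechanism tailored to it may do better than ours.

Three questions remain. Our additive constant is large, and the best ratio over markets of all sizes lies somewhere between $e/(e-1)$ and $3$. In the secretary model we have shown an additive loss of $o(K)$, and we do not know whether $O(1)$ is possible. Finally, our results concern symmetric utilities, and they leave open the optimal posted price ratio for general submodular utilities.
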